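# A Short Proof of the Global Error Bound for Convex Inequalities under a Strong Slater Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Mangasarian's global error bound for a solvable system of finitely many convex, possibly nondifferentiable, inequalities on $R^n$ that satisfies his strong Slater constraint qualification (CQ). The norm is arbitrary and the constant is unchanged. The proof uses one triangle inequality and the fact that a convex set which misses a hyperplane lies on one side of it. It needs no multiplier, subgradient, separation theorem or intermediate error bound. With Ekeland's principle in place of the projection, the same argument gives the known Banach space form of the bound for a closed feasible region.

**Key Words.** Convex inequalities, global error bound, strong Slater constraint qualification, elementary proof.

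**Abbreviated Title.** A short proof of the strong Slater error bound

## 1 Introduction

Let $g: R^n \longrightarrow R^m$ have convex components, and suppose that

$$S := \{x \mid g(x) \le 0\} \tag{1}$$

is nonempty. Mangasarian [8, Theorem 3.4] proved that, under a strong Slater CQ, the distance from any $x$ to $S$ is at most an explicit constant times the largest constraint violation at $x$. He obtained a Lagrange multiplier for the projection problem from the saddle-point theorem, bounded it, deduced a relative error bound, and converted that into an absolute one. Lewis and Pang [7] derived an error bound from a subgradient form of the CQ, and Klatte and Li [6] proved the two forms equivalent. The slope criteria of Azé and Corvellec [1, 2], which rest on Ekeland's principle, give the bound in Banach spaces; see [9, Theorem 13]. Wei, Théra and Yao [11] treat it through directional derivatives and the same principle. Bertsekas [3] recovered a bound of [8] from an estimate on the optimal dual value. The most elementary route we know from earlier work obtains the relative bound from a convex combination due to Robinson [10] (see also [4, Section 4]) and then finishes as in [8].

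The proof given here (Theorem 2.2) bypasses the relative bound. We write down one convex set of pairs $(u,t)$ and observe that it contains a point with $t<0$ and no point with $t=0$. The error bound is then the statement that a particular pair with $t \ge 0$ lies outside the set. The underlying idea, that a segment from a Slater point to an infeasible point must cross the zero level, is old. It appears in Zangwill's exact penalty argument [12] and in [10], which are the closest precursors. Choosing the Slater point according to the projection, and then applying the triangle inequality, is taken from [8]. Our contribution is to arrange these ideas so that nothing remains to be computed. We compare the proof with the route through [10] at the end of Section 2, and carry it over to Banach spaces in Proposition 3.1.

Our notation is as follows. The symbol $\|\cdot\|$ stands for an arbitrary norm, $\|\cdot\|_\infty$ for the maximum norm, and $e$ for the vector of ones in $R^m$. Vector inequalities and the positive part $(\cdot)_+$ are taken componentwise. The infimum of the empty set is $+\infty$. A projection $p(x)$ is any point of $S$ nearest to $x$ in the norm $\|\cdot\|$. One exists because $S$ is a nonempty closed subset of $R^n$.

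## 2 The Global Error Bound under the Strong Slater CQ

We first recall the hypothesis from [8, Definitions 3.1 and 3.2].

**Definition 2.1 Strong Slater CQ** *Let $int\,S := \{x \mid g(x)<0\}$ and $\partial S := S \setminus int\,S$. The strong Slater CQ holds with constant $\gamma \in (0,\infty)$ if*

$$\sup_{p\in\partial S}\ \inf_{\hat x\in int\,S}\ \frac{\|\hat x-p\|}{\min_{1\le i\le m} -g_i(\hat x)} \le \gamma. \tag{2}$$

The theorem follows directly from this definition.

**Theorem 2.2 Global Error Bound** *Let $g: R^n \longrightarrow R^m$ be convex, let $S$ be nonempty, let (2) hold and let $\hat\gamma>\gamma$. Then for every $x\in R^n$ and every projection $p(x)$ of $x$ on $S$,*

$$\|x-p(x)\| \le \hat\gamma\,\|g(x)_+\|_\infty. \tag{3}$$

**Proof** Put $p:=p(x)$. Since $g$ and the norm are convex, so is the set

$$C := \{(u,t)\in R^n\times R \ \mid\ g(u)\le te,\ \ \|x-u\|+\hat\gamma t<\|x-p\|\}. \tag{4}$$

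*No point of $C$ has $t=0$*, because $u$ would be a point of $S$ nearer to $x$ than $p$.

*Some point of $C$ has $t<0$.* Indeed, there is an $\hat x$ such that

$$\|p-\hat x\|+\hat\gamma\,\hat t<0, \qquad \text{where } \hat t:=\max_i g_i(\hat x). \tag{5}$$

If $p\in\partial S$ this is (2), and otherwise $\hat x=p$ will do. Then $\hat t<0$, and $(\hat x,\hat t)\in C$ by the triangle inequality.

Being convex, $C$ therefore lies in the halfspace $t<0$. Hence the pair $(x,\|g(x)_+\|_\infty)$ is not in $C$. It satisfies the first inequality in (4), so it violates the second, and that is (3). $\square$

This is [8, Theorem 3.4] at full strength. Letting $\hat\gamma$ decrease to $\gamma$ gives (3) with $\gamma$ itself. The next example displays the set $C$ and shows that no smaller constant works in general.

**Example 2.3** Let $n=m=1$ and $g(u)=u$, with the absolute value as norm, so that (2) holds with $\gamma=1$. For $x=1$ we have $p(x)=0$, and for $\hat\gamma>1$

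$$C=\{(u,t)\mid \hat\gamma t<u\le t\}.$$

This is a wedge below the line $t=0$, with its vertex $(0,0)$ excluded. Here $|x-p(x)|=1=\gamma\, g(x)_+$.

We now compare the proof with the route through [10] and [8]. For $x\notin S$ and $\hat x\in int\,S$, put $d:=\|x-p(x)\|$, $r:=\|g(x)_+\|_\infty$ and $s:=\min_i -g_i(\hat x)$. That route has four steps.

1. Form $y:=(sx+r\hat x)/(r+s)$ and verify that $y\in S$.
2. Compute $\|x-y\|$ to obtain the relative bound $d\le \frac{r}{r+s}\|x-\hat x\|$.
3. Choose $\hat x$ by the CQ and apply the triangle inequality, which gives $d\le\frac{r}{r+s}(d+\hat\gamma s)$.
4. Solve this inequality for $d$ and cancel $s$.

In [8] itself, the saddle-point theorem and a multiplier estimate take the place of the convex combination.

The proof of Theorem 2.2 retains only the choice of $\hat x$ and the triangle inequality from step 3. The other steps are replaced by the remark that a convex set cannot have points on both sides of $t=0$ without meeting it. The same segment underlies both arguments, but here its crossing point is never located, no weights appear, and no inequality has to be solved. Compared with the multiplier, subgradient and slope proofs, the saving is the theory on which they depend. Compared with steps 1–4, which are already elementary, the saving is the intermediate bound and all of the algebra.

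## 3 A Global Error Bound without a Projection

In a Banach space a nearest point need not exist, but the argument survives with an approximate one. This section is not needed for Theorem 2.2. We use Ekeland's principle [5] in the following form. If $\varphi$ is a real-valued lower semicontinuous function, bounded below on a nonempty complete metric space $(M,\rho)$, and $\epsilon>0$, then some $p\in M$ satisfies $\varphi(p)\le\varphi(u)+\epsilon\rho(u,p)$ for all $u\in M$.

For lower semicontinuous $f$ the following result is known in its subgradient form [9, Proposition 12 and Theorem 13]. It applies to a system of inequalities on taking $f:=\sup_i g_i$.

**Proposition 3.1 Banach Space Error Bound** *Let $X$ be a real Banach space, let $f:X\longrightarrow R\cup\{+\infty\}$ be convex, and let $S:=\{x\mid f(x)\le0\}$ be nonempty and closed. Suppose that for some $\gamma\in(0,\infty)$*

$$\inf_{f(\hat x)<0}\frac{\|\hat x-p\|}{-f(\hat x)}\le\gamma \quad\text{whenever } f(p)=0. \tag{6}$$

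*Then $\operatorname{dist}(x,S)\le\gamma f(x)_+$ for every $x\in X$.*

**Proof** We may assume that $f(x)$ is finite. Fix $\hat\gamma>\gamma$ and $\epsilon\in(0,1)$. Ekeland's principle, applied to $\|x-\cdot\|$ on $S$, gives $p\in S$ with

$$\|x-p\|\le\|x-u\|+\epsilon\|u-p\| \quad \forall u\in S.$$

Consequently the convex set

$$C:=\{(u,t)\in X\times R\ \mid\ f(u)\le t,\ \ \|x-u\|+\epsilon\|u-p\|+(1+\epsilon)\hat\gamma t<\|x-p\|\}$$

has no point with $t=0$. Choose $\hat x$ with $\|p-\hat x\|+\hat\gamma f(\hat x)<0$, using (6) if $f(p)=0$ and taking $\hat x=p$ if $f(p)<0$. Then $f(\hat x)<0$, and $(\hat x,f(\hat x))\in C$ because

$$\|x-\hat x\|+\epsilon\|\hat x-p\|+(1+\epsilon)\hat\gamma f(\hat x)\le\|x-p\|+(1+\epsilon)\big(\|p-\hat x\|+\hat\gamma f(\hat x)\big)<\|x-p\|.$$

Thus $C$ lies in the halfspace $t<0$, and $(x,f(x)_+)\notin C$. It follows that

$$(1+\epsilon)\hat\gamma f(x)_+\ \ge\ (1-\epsilon)\|x-p\|\ \ge\ (1-\epsilon)\operatorname{dist}(x,S).$$

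Now let $\epsilon\to0$ and $\hat\gamma\to\gamma$. $\square$

## 4 Conclusion

Under the strong Slater CQ, the global error bound for a solvable convex system on $R^n$ follows from the position of a single convex set. The definition of a projection keeps the set off the hyperplane $t=0$, the CQ determines the side on which it lies, and the bound is read off from a point on or above the hyperplane.
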